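# BERRY–ESSEEN BOUNDS FOR DEGENERATE U-STATISTICS UNDER POLYNOMIAL MIXING: THE EXPONENT 3/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study degenerate U- and von Mises statistics of second order based on $N$ observations from a stationary absolutely regular sequence. For every $\varepsilon>0$ the Kolmogorov distance to the limit law is $\mathcal O(N^{-3/4+\varepsilon})$, provided that the mixing coefficients decay as a sufficiently high power and the kernel has sufficiently many moments and non-zero eigenvalues. No exponent larger than $3/4$ is valid uniformly under these conditions. For every kernel of infinite rank with all moments finite, and every large $N$, we construct a pairwise independent stationary sequence with error at least $N^{-3/4-\varepsilon}$. Its mixing coefficients decay faster than any power, uniformly in $N$. For Markov chains, conditions of the same kind give $\mathcal O(N^{-1+\varepsilon})$.

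*Mathematics Subject Classification.* Primary 62E20; secondary 60F05, 60G10.

*Key words and phrases.* Absolute regularity, degenerate U-statistics, quadratic forms, Cramér–von Mises statistic, convergence rates, lower bounds.

## 1. Introduction and results

Let $(X_j)_{j\in\mathbf Z}$ be a strictly stationary sequence with values in a Polish space and marginal law $\mu$. Write $\sigma(J)$ for the $\sigma$-algebra of the $X_j$ with $j\in J$. The coefficients of absolute regularity are

$$\beta(m)\overset{\rm def}{=}\mathbf E\sup\big\{|\mathbf P\{B\mid\sigma(-\infty,0]\}-\mathbf P\{B\}|:\ B\in\sigma[m,\infty)\big\}.$$

Bentkus, Götze and Tikhomirov (1997) considered general statistics with a non-degenerate linear part. They showed that exponential decay of $\beta(m)$ preserves, up to logarithms, the rate $N^{-1/2}$ known for independent samples. Many test statistics have no linear part under the null hypothesis, and for these the rate in the independent case is $N^{-1}$. We ask whether mixing preserves this rate too.

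We shall consider

$$T=\frac1N\sum_{1\le i<j\le N}\psi(X_i,X_j)+\frac1N\sum_{i=1}^N\varphi(X_i).\tag{1.1}$$

Here $\varphi$ and $\psi$ are measurable, and $\psi$ is symmetric and *canonical*, that is, $\int\psi(x,y)\mu(dy)=0$ for almost all $x$. The choice $\varphi=0$ gives a U-statistic, and $\varphi(x)=\psi(x,x)/2$ a von Mises statistic. Let $(\hat X_j)$ be an independent copy of the sequence. For an integer $s\ge6$ and some $K\ge1$, assume that

$$\beta(m)\le Km^{-s},\qquad m\ge1,\tag{1.2}$$

$$\mathbf E|\varphi(X_0)|^s+\mathbf E|\psi(X_0,\hat X_0)|^s+\sup_{j\ge1}\mathbf E|\psi(X_0,X_j)|^s\le K.\tag{1.3}$$

To describe the limit law, put

$$\langle u,v\rangle\overset{\rm def}{=}\sum_{j\in\mathbf Z}\operatorname{cov}\big(u(X_0),v(X_j)\big),\qquad u,v\in L^4(\mu).$$

By Davydov's inequality the $j$-th term is $\mathcal O(\beta^{1/2}(|j|)\|u\|_4\|v\|_4)$, where we set $\beta(0)=1$. Let $\mathbf H$ be the Hilbert space generated by this non-negative form. A finite sum $\psi$ of products of bounded centered functions defines an element $\Psi\in\mathbf H\otimes\mathbf H$, and

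$$\|\Psi\|^2=\sum_{j,k}\mathbf E\,\psi(X_0,\hat X_0)\psi(X_j,\hat X_k)\le A\|\psi\|_4^2\sum_{j\ge0}(j+1)\beta^{1/2}(j).\tag{1.4}$$

By continuity, every symmetric canonical $\psi\in L^4(\mu\times\mu)$ defines a symmetric Hilbert–Schmidt operator $\Psi$ on $\mathbf H$. Order its eigenvalues so that $|\lambda_1|\ge|\lambda_2|\ge\dots$. With independent standard normal $G_k$, put

$$T_\infty=c_0+\frac12\sum_k\lambda_k(G_k^2-1),\qquad c_0=\mathbf E\varphi(X_0)+\sum_{j\ge1}\mathbf E\psi(X_0,X_j),$$

$$\Delta_N\overset{\rm def}{=}\sup_x\big|\mathbf P\{T\le x\}-\mathbf P\{T_\infty\le x\}\big|.$$

Our last condition is

$$|\lambda_s|\ge1/K.\tag{1.5}$$

**Theorem 1.1.** *For every $\varepsilon>0$ there is an $s=s(\varepsilon)$ such that (1.2), (1.3) and (1.5) imply*

$$\Delta_N\le AN^{-3/4+\varepsilon},$$

*where $A$ depends on $\varepsilon$ and $K$ only.*

No smoothness of the kernel, Cramér condition or Markov property is required. The exponent cannot be raised by taking $s$ larger.

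**Theorem 1.2.** *Let $\varphi$ and the symmetric canonical kernel $\psi$ have all moments finite under $\mu$ and $\mu\times\mu$. Assume that $\psi$ has infinite rank as an integral operator on $L^2(\mu)$. For every $\varepsilon>0$ there are constants $N_0,K_1,K_2,\dots$ with the following property. For each $N\ge N_0$ there is a strictly stationary sequence of pairwise independent variables with law $\mu$ such that*

$$\beta(m)\le K_pm^{-p}\quad\text{for all }m,p\ge1,\qquad\text{and}\qquad\Delta_N\ge N^{-3/4-\varepsilon}.$$

These sequences have the same $T_\infty$ as an independent sample. For every $s$ they satisfy (1.2), (1.3) and (1.5) with $K$ independent of $N$. Thus $3/4$ is the exact uniform exponent under polynomial mixing of arbitrarily high order. The sequence in Theorem 1.2 depends on $N$. We do not decide whether the exponent is attained by one fixed sequence, or under a fixed exponential bound on $\beta(m)$.

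Without stationarity the error can be as large as $N^{-1/2-\varepsilon}$, see Remark 5.2. The Markov property, on the other hand, restores the exponent of the independent case.

**Theorem 1.3.** *For every $\varepsilon>0$ there is an $s=s(\varepsilon)$ such that, for stationary Markov chains, (1.2), (1.3) and (1.5) imply $\Delta_N\le AN^{-1+\varepsilon}$, where $A$ depends on $\varepsilon$ and $K$ only.*

The exponent $3/4$ arises as follows. Deleting a short block of observations changes $T$ by about $N^{-1/2}$, so direct decoupling of $T$ says nothing about finer scales. To reach those scales we slide the sample. If $T_k$ is the statistic of $X_{k+1},\dots,X_{k+N}$, then $\sqrt N\,T_k$ moves like a random walk with steps of order one. A localized function with integral zero, summed along $N$ steps of such a walk, has size $N^{1/4}$, as in Dobrushin (1955). By stationarity its expectation is that of the time average, which has size $N^{1/4}/N$. For Theorem 1.2 we use the same sums to perturb the density of an independent sequence.

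The averaging over shifts is a form of van der Corput's method. Lemma 3.2 builds on the expansions of Tikhomirov (1980) and Heinrich (1982), and Lemma 3.4 uses the symmetrization of Götze (1979). Pairwise independent absolutely regular sequences served as counterexamples to the central limit theorem in Bradley (1989).

For independent samples Götze (1979) obtained $\mathcal O(N^{-1+\varepsilon})$, and Bentkus and Götze (1999) obtained $\mathcal O(N^{-1})$ with nine non-zero eigenvalues. For kernels of low rank see Liu et al. (2026). Limit laws for degenerate statistics of dependent samples were found, among others, by Borisov and Volodko (2009), Leucht (2012) and Denker and Gordin (2014). The closest rate known to us is that of Tikhomirov (1991) for balls in Hilbert space, which is $N^{-1/2}$ up to logarithms. The bounds of Rio (1996), Jirak (2016), Jirak and Wu (2026) and Williams and Hafouta (2026) concern normal limits and do not go below $N^{-1/2}$. We know of no earlier bound for (1.1) below $N^{-1/2}$ which restricts the dependence only through mixing coefficients.

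**Notation.** The letters $A$ and $c$ stand for positive constants independent of $N$. Intervals of indices consist of integers. The norms $\|\cdot\|_p$ and the word "centered", applied to functions, refer to $\mu$ or $\mu\times\mu$. We put

$$\psi_I(x)=\sum_{i\in I}\psi(X_i,x),\qquad f(t)=\mathbf Ee^{itT},\qquad f_\infty(t)=\mathbf Ee^{itT_\infty}.$$

The $\sigma$-algebra $\sigma^c(J)$ is generated by the $X_j$ with $j\notin J$ and by any auxiliary variables independent of the sequence.

A quantity is *negligible* if it is $\mathcal O(N^{-p})$ for every $p$. We write $\xi\prec b$, or $\xi=\mathcal O_\prec(b)$, if $\mathbf P\{|\xi|>N^\gamma b\}$ is negligible for every $\gamma>0$. These estimates are uniform in the intervals, coefficients and arguments involved. Our variables have moments bounded by powers of $N$, so $\xi\prec b$ gives $\mathbf E|\xi|\prec b$ whenever $b\ge N^{-A}$. The letter $\eta$ denotes a small fixed positive number.

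Let $J$ be an interval. Let $\xi$ be $\sigma(J)$-measurable, and let $\zeta$ depend only on auxiliary variables and on observations at distance at least $m$ from $J$. Applying the definition of $\beta(m)$ three times gives

$$|\mathbf Eh(\xi,\zeta)-\mathbf Eh(\hat\xi,\zeta)|\le6\beta(m)\sup|h|,\tag{1.6}$$

where $\hat\xi$ is an independent copy of $\xi$. We refer to (1.6) as *decoupling*. We also use the concentration inequality of Esseen (1968): for $V\in\mathbf R^r$,

$$\mathbf P\{|V|\le h\}\le A_rh^r\int_{|\tau|\le1/h}|\mathbf Ee^{i\tau\cdot V}|\,d\tau.\tag{1.7}$$

## 2. Applications

**2.1 Quadratic forms in Hilbert space.** Let the $X_j$ be centered vectors in a separable Hilbert space. Put $S=N^{-1/2}(X_1+\dots+X_N)$, and let $G$ be a centered Gaussian vector with covariance $C=\sum_j\mathbf EX_0\otimes X_j$. Let $Q$ be a symmetric operator of norm at most one.

**Theorem 2.1.** *Let $s=s(\varepsilon)$ be as in Theorem 1.1. Assume (1.2) and $\mathbf E\|X_0\|^{2s}\le K$. If $C^{1/2}QC^{1/2}$ has $s$ eigenvalues of modulus at least $1/K$, then*

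$$\sup_x\big|\mathbf P\{(QS,S)\le x\}-\mathbf P\{(QG,G)\le x\}\big|\le A(\varepsilon,K)N^{-3/4+\varepsilon}.$$

*Proof.* Take $\psi(x,y)=2(Qx,y)$ and $\varphi(x)=(Qx,x)$. The map $V:v\mapsto(v,\cdot)\in\mathbf H$ satisfies $V^*V=C$ and $\Psi=2VQV^*$. Hence the non-zero $\lambda_k$ are the non-zero eigenvalues of $2C^{1/2}QC^{1/2}$. Since $c_0=\operatorname{tr}QC$, the variable $T_\infty$ has the law of $(QG,G)$, and Theorem 1.1 applies. ∎

**2.2 The $\omega^2$-statistics.** Let the $X_j$ be real, with continuous distribution function $F$ and empirical distribution function $F_N$. Consider

$$T=N\int(F_N-F)^2w(F)\,dF,\qquad 0<w(v)\le\frac1{v(1-v)}.$$

This includes the Cramér–von Mises and Anderson–Darling statistics. Here the eigenvalue condition holds automatically.

**Theorem 2.2.** *If $F$ is continuous and $\beta(m)=\mathcal O(m^{-p})$ for every $p$, then $\Delta_N=\mathcal O(N^{-3/4+\varepsilon})$ for every $\varepsilon>0$. If the sequence is also a Markov chain, then $\Delta_N=\mathcal O(N^{-1+\varepsilon})$.*

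*Proof.* We may take $\mu$ uniform on $[0,1]$. Then $T=\|S\|^2$ for the vectors $v\mapsto\mathbb I\{X_j\le v\}-v$ in $L^2(w\,dv)$, whose norms have all moments. Also

$$\langle\Psi e,e\rangle=2\int\langle\mathbb I_{[0,v]},e\rangle^2w(v)\,dv.$$

The indicators depend continuously on $v$ and span a dense subspace of $\mathbf H$. Thus $\Psi$ is injective, and it remains to show that $\dim\mathbf H=\infty$.

Suppose not. Lyapunov's convexity theorem, applied to the non-atomic vector measure $B\mapsto(\mu(B),\mathbb I_B)\in\mathbf R\times\mathbf H$, gives a set $B$ with $\mu(B)=1/2$ and $\langle\mathbb I_B,\mathbb I_B\rangle=0$. Since $\sum j\beta(j)<\infty$, the partial sums of $\mathbb I_B(X_j)-1/2$ are bounded in $L^2$. Hence $\mathbb I_B(X_0)-1/2=h\circ\vartheta-h$ for some real $h\in L^2$, where $\vartheta$ is the shift. Then $e^{2\pi ih}\circ\vartheta=-e^{2\pi ih}$, which contradicts mixing. ∎

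These kernels also satisfy the assumptions of Theorem 1.2.

## 3. Auxiliary results

We begin with a reduction. Suppose that Theorem 1.1 or 1.3 fails for some $\varepsilon$. For every $s$ there is then a $K$ for which the bound with $A=1$ is violated at arbitrarily large $N$. This gives counterexamples indexed by an infinite set of $N$, with

$$s\to\infty,\qquad K\le\log N.\tag{3.1}$$

It therefore suffices to prove, for every family satisfying (3.1), that $\Delta_N\prec N^{-3/4}$, and that $\Delta_N\prec N^{-1}$ in the Markov case.

For such a family $|\lambda_r|^{-1}\prec1$ for every fixed $r$. Consequently

$$|f_\infty(t)|=\prod_k(1+\lambda_k^2t^2)^{-1/4}\prec(1+|t|)^{-r/2},\tag{3.2}$$

and $T_\infty$ has a density which is $\mathcal O_\prec(1)$.

From now on $m=\lceil N^{1/\sqrt s}\rceil$. Then $m\prec1$, and $\sum_{j\ge m}j\beta^{1/2}(j)$ is negligible. Replace $\varphi$ by $\varphi\mathbb I\{|\varphi|\le m\}$. Replace $\psi$ by $\psi\mathbb I\{|\psi|\le m\}$, centered in each variable. By (1.3) and (1.4) this changes $T$ negligibly in $L^1$, and changes $c_0$ and $\Psi$ negligibly. Realizing $T_\infty-c_0$ as a double Wiener integral over $\mathbf H$, we see that $T_\infty$ changes negligibly in $L^2$. By the density bound, the change in $\Delta_N$ is negligible as well. So we may assume that

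$$|\varphi|\le4m,\qquad|\psi|\le4m,\qquad\int\psi(x,y)\mu(dy)=0\ \text{ for all }x.\tag{3.3}$$

**Lemma 3.1.** *Let $I,J$ be subsets of an interval of length $2N$. For a symmetric kernel satisfying (3.3) and every fixed $p$,*

$$\sum_{i\in I,\ j\in J,\ i<j}\psi(X_i,X_j)\prec\sqrt{|I||J|},\qquad\psi_I(x)\prec\sqrt{|I|},\qquad\|\psi_I\|_p\prec\sqrt{|I|}.$$

*Proof.* Pairs with $j-i\le2m$ contribute at most $8m^2\min(|I|,|J|)$. Split the other pairs according to the residues $a,b$ of $i,j$ modulo $2m$, choosing representatives with $|a-b|\le m$. The vectors $(X_{a+2mk},X_{b+2mk})$ may be replaced by independent copies, at a cost $\mathcal O(N\beta(m))$ in total variation. Each of the $4m^2$ subsums then becomes a canonical double sum of independent vectors with at most $|I||J|$ terms. Two applications of Burkholder's inequality bound its $L^p$-norm by $A_pm\sqrt{|I||J|}$. This proves the first estimate. The second follows in the same way, and the third by integrating its moments over $x$. ∎

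In the next lemma the function $u$ may depend on all observations outside $J$, including those adjacent to $J$.

**Lemma 3.2.** *Let $J$ be an interval with $N^\eta\le|J|\le N$, and let $\rho\le N^{-\eta}$. Let $Z$, with $|Z|\le1$, and the centered random function $u$ be $\sigma^c(J)$-measurable. Assume that $\|u\|_p\prec\rho$ for every $p$, and that*

$$\langle u,u\rangle\ge N^\eta(\rho^4+|J|^{-1})$$

*outside an event of negligible probability. Then $\mathbf EZ\exp\{i\sum_{j\in J}u(X_j)\}$ is negligible.*

*Proof.* Fix $r\ge4$. Put $\rho_1=\rho N^{\eta/8}$, $\theta=m\rho_1$ and $\delta=\theta^r+\beta(m)$. For large $N$ we have $\theta\le N^{-\eta/2}$. Call a centered function *admissible* if

$$\|u\|_r\le\rho_1,\qquad\langle u,u\rangle\ge N^{\eta/2}(\rho_1^4+|J|^{-1}).$$

With a negligible error we may set $Z=0$ where $u$ is not admissible. Since $r$ is arbitrary, it suffices to obtain the bound $\mathcal O(N\delta)$ plus a negligible term.

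First let $u$ be non-random and admissible, and let $J'\subset J$ be an interval with $|J'|\ge|J|/2$. Divide $J'$ into an initial piece shorter than $m$ and blocks of length $m$. Let $\Gamma_0,\Gamma_1,\dots$ be the corresponding sums of $u(X_j)$. Put

$$P_k=e^{i(\Gamma_0+\dots+\Gamma_k)},\qquad v_k=e^{i\Gamma_k}-1,\qquad\alpha_k=\mathbf EP_k,\qquad d_a=\mathbf Ev_1\cdots v_a.$$

Iterating $P_k=P_{k-1}+v_kP_{k-1}$ gives, for $k\ge r$,

$$P_k=P_{k-1}+\sum_{a=1}^{r-1}v_k\cdots v_{k-a+1}P_{k-a-1}+v_k\cdots v_{k-r+1}P_{k-r}.$$

The $a$-th term does not involve block $k-a$, and $\|\Gamma_k\|_{L^r}\le\theta$. Decoupling and Hölder's inequality yield

$$\alpha_k=\alpha_{k-1}+\sum_{a=1}^{r-1}d_a\alpha_{k-a-1}+\mathcal O(\delta),\qquad|d_a|\le\theta^{\max(a,2)}.\tag{3.4}$$

Put $d=d_1+d_2+d_3$ and $b=m\langle u,u\rangle/4$. In the Taylor expansion of $d$ the terms of third order are purely imaginary. Thus

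$$\operatorname{Re}d=-\tfrac12\mathbf E\Gamma_1^2-\mathbf E\Gamma_1\Gamma_2+\mathcal O(\theta^4),\qquad\operatorname{Im}d=\mathcal O(\theta^3).$$

The sum $\mathbf E\Gamma_1^2+2\mathbf E\Gamma_1\Gamma_2$ differs negligibly from $4b$. Moreover $\theta^4=o(b)$ and $b\ge1/N$. Hence $|1+d|\le1-2b+o(b)$.

Let $M_k=\max_{1\le j\le r+3}|\alpha_{k-j}|$. By (3.4), each of $\alpha_{k-2},\alpha_{k-3},\alpha_{k-4}$ equals $\alpha_{k-1}+\mathcal O(\theta^2M_k+\delta)$. Substituting this into (3.4), we get for $k\ge r+3$

$$|\alpha_k|\le|1+d||\alpha_{k-1}|+\mathcal O(\theta^4M_k+\delta)\le(1-b)M_k+\mathcal O(\delta).$$

The number of blocks multiplied by $b$ is at least $cN^{\eta/2}$. Therefore

$$\Big|\mathbf E\exp\Big\{i\sum_{j\in J'}u(X_j)\Big\}\Big|\le A\exp\{-cN^{\eta/2}\}+AN\delta.\tag{3.5}$$

Now let $u$ be random. Skip the first $m$ indices of $J$, and let $w_1,\dots,w_r$ be the factors $\exp\{i\sum u(X_j)\}$ belonging to the next $r$ blocks of length $m$. Decoupling each block from $u$ and using Hölder's inequality gives

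$$\mathbf E|Z|\prod_{a=1}^r|w_a-1|=\mathcal O(\delta).$$

So we may replace $\prod w_a$ by $\prod w_a-\prod(w_a-1)$. This is a signed sum of $2^r-1$ products, each of which omits a block. Do the same at the right end of $J$.

Every resulting term has the form $\mathbf EZ'\exp\{i\sum_{J'}u(X_j)\}$, where $J'$ is the interval between the two innermost omitted blocks. The pair $(Z',u)$ involves no observation at distance less than $m$ from $J'$. Decoupling and (3.5) finish the proof. ∎

**Lemma 3.3.** *Let $I,J$ be disjoint intervals with lengths in $[N^\eta,N]$. Let $u=w+\lambda\psi_I$, where $\lambda$ is real and $w$ is a centered $\sigma^c(I\cup J)$-measurable random function. Assume that $\|u\|_p\prec\rho$ for every $p$, and that*

$$\rho\le N^{-\eta},\qquad\lambda^2|I|\ge N^\eta(\rho^4+|J|^{-1}).$$

*Then $\mathbf EZ\exp\{i\sum_{j\in J}u(X_j)\}$ is negligible for all $\sigma^c(J)$-measurable $Z$ with $|Z|\le1$.*

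*Proof.* Fix $r$ and put $\gamma=\eta/8$. Let $e_1,\dots,e_r$ be orthonormal eigenvectors of $\Psi$ for $\lambda_1,\dots,\lambda_r$. Put $g_a(x)=\langle\psi(x,\cdot),e_a\rangle$ and $g=(g_1,\dots,g_r)$. The functions $g_a$ are centered, and $\sup|g_a|\prec1$. As an element of $\mathbf H$, the function $g_a$ equals $\Psi e_a=\lambda_ae_a$. Indeed, the identity $\langle\psi(x,\cdot),e\rangle=\Psi e$ is clear for finite sums of products and extends by (1.4). Consider

$$V=\frac{(\langle u,e_a\rangle)_{a\le r}}{\lambda\sqrt{|I|}}=V_0+\frac1{\sqrt{|I|}}\sum_{i\in I}g(X_i),$$

where $V_0$ is $\sigma^c(I)$-measurable.

Let $N^{\gamma/2}\le|\tau|\le N^\gamma$. The function $u_\tau=\tau\cdot g/\sqrt{|I|}$ satisfies

$$\sup|u_\tau|\prec\rho'\overset{\rm def}{=}N^\gamma|I|^{-1/2},\qquad\rho'^4\le|I|^{-1},\qquad\langle u_\tau,u_\tau\rangle\ge\lambda_r^2N^\gamma|I|^{-1}.$$

Lemma 3.2, applied on $I$ with a smaller $\eta$, shows that $\mathbf Ee^{i\tau\cdot V}$ is negligible. By (1.7), $\mathbf P\{|V|\le N^{-\gamma}\}=\mathcal O(N^{-\gamma r/2})$.

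Now $\langle u,u\rangle\ge\lambda^2|I||V|^2$, and $r$ is arbitrary. Hence $\langle u,u\rangle\ge\lambda^2|I|N^{-2\gamma}$ outside an event of negligible probability. It remains to apply Lemma 3.2 on $J$. ∎

**Lemma 3.4.** *Assume that the sequence is a Markov chain. Let $I,J$ be disjoint, non-adjacent intervals with lengths in $[N^\eta,N]$, and let*

$$\lambda^2|I|\le N^{-\eta},\qquad\lambda^2|I||J|\ge N^\eta.$$

*Let $Z_1$ be $\sigma^c(J)$-measurable and $Z_2$ be $\sigma^c(I)$-measurable, both bounded by one. Then $\mathbf EZ_1Z_2\exp\{i\lambda\sum_{j\in J}\psi_I(X_j)\}$ is negligible.*

*Proof.* Given $\sigma^c(I\cup J)$, the observations in $I$ are independent of those in $J$. Using a new auxiliary variable, generate a conditionally independent copy of the observations in $I$, and mark the quantities formed from it by a prime. Conditioning on $\sigma^c(I)$ and applying the Cauchy–Schwarz inequality, we bound the squared modulus of our expectation by

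$$\mathbf EZ_1\overline{Z_1'}\exp\Big\{i\lambda\sum_{j\in J}(\psi_I-\psi_I')(X_j)\Big\}.$$

Lemma 3.3 applies with $w=-\lambda\psi'_I$, $\rho=|\lambda|\sqrt{|I|}$ and $\eta/2$ in place of $\eta$. ∎

## 4. Proofs of Theorems 1.1 and 1.3

We treat three ranges of frequencies separately.

**Lemma 4.1.** *For $|t|\le N^{1/4}$ we have $f(t)-f_\infty(t)\prec(1+|t|)^6/N$.*

*Proof.* We first write $T$ as a function of a finite-dimensional sum. Choose a finite partition of the state space. Let $\psi^*$ be the conditional expectation of $\psi$, under $\mu\times\mu$, given the product partition. Take the partition so fine that $\|\psi-\psi^*\|_4$ is negligible. The kernel $\psi^*$ satisfies (3.3), and $\mathbf E|(\psi-\psi^*)(X_i,X_j)|$ is negligible for $j-i\ge m$. Put

$$\zeta_i=\varphi(X_i)-\tfrac12\psi^*(X_i,X_i)+\sum_{0<k<m}(\psi-\psi^*)(X_i,X_{i+k}).$$

Let $Y_i$ be the vector formed by the centered cell indicators of $X_i$ and one further coordinate $Y_i^0=\zeta_i-\mathbf E\zeta_i$. Then $\psi^*(X_i,X_j)=B(Y_i,Y_j)$ for a symmetric bilinear form $B$ in the cell coordinates. With

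$$S=N^{-1/2}\sum_{i=1}^NY_i,\qquad q(y)=\mathbf E\zeta_0+\tfrac12B(y,y)+N^{-1/2}y^0,$$

we have $\mathbf E|T-q(S)|\prec1/N$.

Let $G$ be an independent centered Gaussian vector with covariance $\sum_k\mathbf EY_0\otimes Y_k$, and put $F=e^{itq}$. The mean of $\mathbf E\zeta_0+\frac12B(G,G)$ differs negligibly from $c_0$. Its centered part is the Gaussian quadratic form associated with $\psi^*$. By the symmetry of $G$, the linear term of $q$ contributes only a factor $\cos(tG^0/\sqrt N)$ inside the expectation. So (1.4) gives

$$\mathbf EF(G)-f_\infty(t)\prec(1+|t|)^2/N.$$

It remains to compare $\mathbf EF(S)$ with $\mathbf EF(G)$. Put $\delta=(1+|t|)/\sqrt N$ and $S_\theta=S\cos\theta+G\sin\theta$. Call $h$ a *local direction* if $\sqrt Nh$ is a sum of $\mathcal O(m)$ vectors $Y_j$, taken from the sequence or from an independent copy of it. Let $y$ differ from $S_\theta$ by a bounded combination of local directions. Then

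$$q'(y)h\prec N^{-1/2},\qquad q''[h,h']\prec N^{-1}.$$

Here we use Lemma 3.1 and the fact that, given $Y_j$, the variable $B(G,Y_j)$ is Gaussian with variance $\mathcal O_\prec(1)$. Hence

$$\Phi^{(k)}(y)[h_1,\dots,h_k]\prec\delta^k\qquad\text{for every fixed }k,\tag{4.1}$$

when $\Phi=F$. The same holds for $\Phi=\delta^{-3}F'''(\cdot)[\hat h_1,\hat h_2,\hat h_3]$, where the hats indicate a fresh independent copy. Let $\Phi$ be either function. After integration over $G$, all expressions below are bounded by powers of $N$, so decoupling errors are negligible.

Fix $i$ and put $v=Y_i/\sqrt N$. Let $U_a$ be the part of $S$ with $2m(a-1)<|j-i|\le2ma$, including $j=i$ in $U_1$. Put $U=U_1+U_2+U_3$. We claim that

$$\mathbf E\Phi'(S_\theta)v=\cos\theta\,\mathbf E\Phi''(S_\theta)[\hat v,\hat U]+\frac{\cos^2\theta}2\,\mathbf E\Phi'''(S_\theta)[\hat v,\hat U,\hat U]+\mathcal O_\prec(\delta^4).\tag{4.2}$$

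Write $W=S_\theta-U\cos\theta$. Deleting $U_4$ from $W$ and then decoupling the centered vector $U_a$ shows that

$$\mathbf E\Phi'''(W)[\hat h,\hat h',U_a]\prec\delta^4,\qquad a\le3.\tag{4.3}$$

Expand $\Phi'(S_\theta)v$ about $W$ up to second order in $U$, and split $U$ into its three parts. There are three kinds of terms.

- In terms without $U_3$, decoupling replaces $(v,U_1,U_2)$ by its copy.
- In terms containing $U_3$ but not $U_1$, the centered vector $v$ decouples. These expectations are negligible, with or without hats.
- In the term with $[v,U_1,U_3]$ we decouple $(v,U_1)$ and use (4.3). With hats, its expectation is negligible.

This proves (4.2) with $W$ in place of $S_\theta$ on the right. One more Taylor expansion and (4.3) restore $S_\theta$.

Gaussian integration by parts gives

$$\mathbf E\Phi'(S_\theta)G=\sin\theta\sum_k\mathbf E\Phi''(S_\theta)[\hat Y_0,\hat Y_k]=\sin\theta\sum_{i=1}^N\mathbf E\Phi''(S_\theta)[\hat v,\hat U]+\mathcal O_\prec(\delta^2).$$

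Indeed, the lags $|k|>6m$ have a negligible sum, and the others occur on the right with weights $1-|k|/N$. Together with (4.2) this yields

$$\frac d{d\theta}\mathbf E\Phi(S_\theta)=-\frac{\sin\theta\cos^2\theta}2\sum_{i=1}^N\mathbf E\Phi'''(S_\theta)[\hat v,\hat U,\hat U]+\mathcal O_\prec(N\delta^4).\tag{4.4}$$

In particular $\mathbf E\Phi(S_\theta)-\mathbf E\Phi(G)\prec N\delta^3$. Using this for the second choice of $\Phi$, we may replace $F'''(S_\theta)$ by $F'''(G)$ in (4.4) for $\Phi=F$, with total error $\mathcal O_\prec(N^2\delta^6)$. Dropping the linear term of $q$ costs a further $\mathcal O_\prec(N\delta^4)$. The function $F$ then becomes even, so $\mathbf EF'''(G)=0$. Integrating over $0\le\theta\le\pi/2$ completes the proof. ∎

**Lemma 4.2.** *For $N^{2\eta}\le|t|\le N^{1/2-\eta}$ the value $f(t)$ is negligible.*

*Proof.* Let $n=\lfloor N^{1-\eta}/|t|\rfloor$, $J=[1,n]$ and $I=(n,N]$. Let $R$ be the sum of the terms of $T$ with all indices in $J$. Lemma 3.1 gives $tR\prec N^{-\eta}$. Replace $e^{itR}$ by its Taylor polynomial of degree $r$, at a cost $\mathcal O_\prec(N^{-r\eta})$.

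This polynomial is a sum of $\mathcal O(N^{2r})$ bounded monomials, each involving at most $2r$ observations. For each monomial choose an interval $J'\subset J$ of length at least $n/(4r)$ which avoids these observations. Apply Lemma 3.3 to $I$ and $J'$, with $w=0$, $\lambda=t/N$, $\rho=|t|/\sqrt N$ and $\eta/2$ in place of $\eta$. Its conditions hold because

$$\lambda^2|I|\ge\rho^2/2,\qquad\rho^2\le N^{-2\eta},\qquad\rho^2|J'|\ge cN^\eta.$$

Every monomial thus contributes a negligible amount, and $r$ is arbitrary. ∎

Combine (3.2) with Lemmas 4.1 and 4.2, placing the boundary between the two ranges at an arbitrarily small power of $N$. For $|t|\le1/N$ use $\mathbf E|T|+\mathbf E|T_\infty|\prec1$. We obtain, for every $\eta$,

$$\int_{|t|\le N^{1/2-\eta}}\frac{|f(t)-f_\infty(t)|}{|t|}\,dt\prec\frac1N.\tag{4.5}$$

The same estimates and (1.7) give

$$\sup_x\mathbf P\{|T-x|\le h\}\prec h,\qquad h\ge N^{-1/3}.\tag{4.6}$$

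We turn to the frequencies beyond $\sqrt N$. Fix a real even Schwartz function $\kappa$ such that $\int e^{i\tau y}\kappa(y)\,dy$ equals $1$ for $|\tau|\le1$ and $0$ for $|\tau|\ge2$. Put

$$\kappa_t(y)=t\kappa(ty),\qquad\Lambda(y)=\int_y^\infty\kappa(z)\,dz,\qquad\chi(y)=\Lambda(2y)-\Lambda(y).$$

Then $\chi(y)=\int\tilde\chi(\tau)e^{i\tau y}d\tau$, where $\tilde\chi$ is smooth and supported in $1\le|\tau|\le4$. Recall that $T_k$ is the statistic formed from the *window* $(k,k+N]$.

**Lemma 4.3.** *Let $N^{1/2-\eta}\le t\le N^{3/4-\eta}$ and $1\le\ell\le N^{2-4\eta}/t^2$. Then*

$$D(z)\overset{\rm def}{=}\sum_{k=1}^{\ell}\chi\big(t(T_k-z)\big)\qquad\text{satisfies}\qquad\sup_z|D(z)|\prec N^{3/4+4\eta}/t.$$

*Proof.* Fix a natural number $p$. Since $D=D*\kappa_{4t}$, Hölder's inequality gives $\sup|D|^{2p}\le At\int D^{2p}dz$. Expanding the power and using Fourier inversion, we get

$$\mathbf E\sup|D|^{2p}\le A\sum_{1\le k_1\le\dots\le k_{2p}\le\ell}\ \int\Big|\mathbf E\exp\Big\{it\sum_{a=1}^{2p}\tau_aT_{k_a}\Big\}\Big|\,d\sigma_1\cdots d\sigma_{2p-1}.\tag{4.7}$$

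Here $\tau_a=\sigma_a-\sigma_{a-1}$ and $\sigma_0=\sigma_{2p}=0$. The integral is over the set where $1\le|\tau_a|\le4$ for all $a$.

The interval $J=(\ell,N]$ lies in every window. Since $\sum\tau_a=0$, all terms with indices only in $J$ cancel. Put $I_a=(k_a,k_{a+1}]$ and $n_a=|I_a|$. The exponential in (4.7) then equals $Z\exp\{i\sum_Ju(X_j)\}$, where $Z$ is $\sigma^c(J)$-measurable, $|Z|=1$, and

$$u=\frac tN\sum_{a=1}^{2p-1}\sigma_a\big(\psi_{I_a}-\psi_{N+I_a}\big).$$

Put $x_a=t^2N^{-2}\sigma_a^2n_a$ and $\rho^2=\max x_a$. Then $\rho^2\le AN^{-4\eta}$, and Lemma 3.1 gives $\|u\|_r\prec\rho$ for every $r$.

Call the index $a$ *active* if $n_a\ge N^\eta$ and $x_a\ge N^{-1+2\eta}$. Suppose that there is an active index, and choose one, $a$, with the largest $x_a$. If $n_b<N^\eta$, then $x_b\le AN^{-1/2-\eta}$, because $t\le N^{3/4-\eta}$. All other $x_b$ are at most $x_a$. Consequently

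$$\rho^4+|J|^{-1}\le x_a^2+AN^{-1}\le AN^{-2\eta}x_a.$$

Lemma 3.3 applies with $I=I_a$ and $\lambda=t\sigma_a/N$. So the integrand in (4.7) is negligible.

Where no index is active we bound the integrand by one and measure the set. Use counting measure for $n_a$ and Lebesgue measure for $\sigma_a$. An inactive index satisfies

$$n_a<N^\eta\qquad\text{or}\qquad\sigma_a^2n_a<d^2,\qquad\text{where }d^2=N^{1+2\eta}/t^2\le N^{4\eta}.$$

The inactive pairs $(n_a,\sigma_a)$ with $|\sigma_a|\ge1/2$ have measure at most $AN^{4\eta}$. All inactive pairs have measure at most

$$A(N^\eta+d\sqrt\ell)\le A\nu,\qquad\text{where }\nu=N^{3/2}/t^2\ge1.$$

Since $|\sigma_a-\sigma_{a-1}|\ge1$, two consecutive $\sigma_a$ cannot both have modulus less than $1/2$. As $\sigma_0=\sigma_{2p}=0$, at most $p-1$ of $\sigma_1,\dots,\sigma_{2p-1}$ are so small. Summing over $k_1$ as well, we obtain

$$\mathbf E\sup|D|^{2p}\le A\ell\,\nu^{p-1}N^{8p\eta}\le AN\big(\nu^{1/2}N^{4\eta}\big)^{2p}.$$

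The lemma follows from Chebyshev's inequality, since $p$ is arbitrary. ∎

*Proof of Theorem 1.1.* Let $t$ be as in Lemma 4.3, and take $\ell=\lfloor N^{2-4\eta}/t^2\rfloor$ and $h=\sqrt N/t$. By stationarity,

$$\mathbf E\chi(t(T-x))=\ell^{-1}\mathbf ED(x).$$

Lemma 3.1 gives $\max_{k\le\ell}|T_k-T|\prec\sqrt{\ell/N}\le N^{-2\eta}h$. Outside an event of negligible probability, $|T-x|>h$ therefore implies $t|T_k-x|\ge\sqrt N/2$ for all $k\le\ell$, and then $D(x)$ is negligible. On the event $|T-x|\le h$ we use Lemma 4.3 and (4.6). This gives

$$\mathbf E\chi(t(T-x))\prec\frac1\ell\cdot\frac{N^{3/4+4\eta}}t\cdot\frac{\sqrt N}t\le AN^{-3/4+8\eta}.\tag{4.8}$$

Let $R(x)=\mathbf P\{T\le x\}-\mathbf P\{T_\infty\le x\}$. For $t_0=N^{1/2-\eta}$, Fourier inversion and (4.5) give $\sup|R*\kappa_{t_0}|\prec1/N$. Furthermore,

$$(R*\kappa_{2t}-R*\kappa_t)(x)=\mathbf E\chi(t(T-x))-\mathbf E\chi(t(T_\infty-x)),$$

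and the last term is negligible by (3.2). After $\mathcal O(\log N)$ doublings, (4.8) yields $\sup|R*\kappa_{t_1}|\prec N^{-3/4+8\eta}$ for some $t_1\ge N^{3/4-\eta}$.

Let $v$ be the Fejér density with characteristic function $(1-|\tau|/t_1)_+$. Then $R*v=R*\kappa_{t_1}*v$. If $M$ is the supremum of the density of $T_\infty$, the smoothing lemma (Feller (1971), XVI.3) states that

$$\sup|R|\le2\sup|R*v|+\frac{24M}{\pi t_1}.$$

Thus $\Delta_N\prec N^{-3/4+8\eta}$. Since $\eta$ is arbitrary, the reduction of Section 3 gives the theorem. ∎

*Proof of Theorem 1.3.* Let $N^{1/4}\le|t|\le N^{1-\eta}$. Choose disjoint non-adjacent intervals in $[1,N]$ with

$$|J|=\lfloor N/3\rfloor,\qquad|I|=\lfloor\min(N/3,\ N^{2-\eta}/t^2)\rfloor.$$

Lemma 3.4, with $\lambda=t/N$ and $\eta/2$ in place of $\eta$, shows that $f(t)$ is negligible. Now (3.2), (4.5) and Esseen's smoothing inequality give $\Delta_N\prec N^{-1+\eta}$. ∎

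## 5. Proof of Theorem 1.2

We may assume that $\varepsilon$ is small, and it suffices to obtain $\Delta_N\ge cN^{-3/4-\varepsilon}$. Let $\mathbf E_0$ denote expectation under $\mathbf P_0=\mu^{\mathbf Z}$, and let $\mathbf E_J$ denote integration over the coordinates in $J$.

Under $\mathbf P_0$, condition (3.1) holds with $s\to\infty$ slowly, so all preceding lemmas are available. For any pairwise independent sequence with marginal law $\mu$, the truncation (3.3) changes $\Delta_N$ negligibly. We therefore work with the truncated functions. Put

$$\xi_k=\chi\big(\sqrt N(T_k-x)\big).$$

Since $\mathbf E_0T^2\le A$, averaging over $x$ in a fixed bounded interval shows that $x=x_N$ can be chosen with

$$\mathbf E_0\xi_0^2\ge cN^{-1/2}.\tag{5.1}$$

Throughout this section $\ell=\lfloor N/10\rfloor$.

**Lemma 5.1.** *Fix $r$ and $\eta$. Let $k_1,\dots,k_r$ differ pairwise by at least $\ell$. Let $J$ be an interval of length at least $N^\eta$ contained in one of their windows. Then $\mathbf E_0|\mathbf E_J(\xi_{k_1}\cdots\xi_{k_r})|$ is negligible.*

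*Proof.* Shrinking $J$ can only increase this quantity. So we may assume that $cN^\eta\le|J|\le\ell/2$, and that each window either contains $J$ or misses it. Let $(k,k+N]$ be the leftmost window containing $J$. Choose an interval $I\subset(k,k+\ell]$ of length $\lfloor N^{1-\eta/2}\rfloor$, disjoint from $J$ and not adjacent to it. No other window meets both $I$ and $J$.

Write each factor as a Fourier integral. In the resulting exponent all pairs in $I\times J$ have the same coefficient $\lambda=\tau/\sqrt N$, with $1\le|\tau|\le4$. Apply Lemma 3.4 with $\eta/4$ in place of $\eta$, including the sign of $\mathbf E_J(\xi_{k_1}\cdots\xi_{k_r})$ in $Z_1$. ∎

**Construction.** Put $b=N^{-1/4-\varepsilon}$ and

$$D_a=b\sum_{a\le k<a+\ell}\xi_k.$$

Split the sum into $\mathcal O(N^{4\eta})$ parts and apply Lemma 4.3 with $t=\sqrt N$. Since $\eta$ is arbitrary, $D_a\prec N^{-\varepsilon}$.

Choose three disjoint intervals $B_1,B_2,B_3\subset(N-2\ell,N]$ of length $\lfloor\ell/2\rfloor$, and define

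$$H_a=\prod_{r=1}^3(1-\mathbf E_{a+B_r})\Big[D_a\mathbb I\{|D_a|\le N^{-\varepsilon/2}\}\Big].$$

This function depends only on the coordinates in $W_a=(a,a+N+\ell)$, and

$$|H_a|\le8N^{-\varepsilon/2},\qquad\mathbf E_{a+B_r}H_a=0,\qquad\mathbf E_0|H_a-D_a|\ \text{ is negligible}.\tag{5.2}$$

The last assertion follows from $D_a\prec N^{-\varepsilon}$ and Lemma 5.1.

For a finite set $\mathcal B$ of integers with gaps larger than $3\ell$, put $\pi(\mathcal B)=\prod_{a\in\mathcal B}(1+H_a)$. For large $N$ this is a probability density with respect to $\mathbf P_0$, under which the coordinates are pairwise independent with law $\mu$. To see this, multiply a non-empty product of the $H_a$ by a bounded function of $(X_i,X_j)$, and take the largest $a$ in the product. One of the three intervals $a+B_r$ contains neither $i$ nor $j$. No other factor depends on it, so the expectation vanishes.

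If $h\ge0$ depends only on the coordinates in $[-3N,3N]$, then, uniformly in $\mathcal B$,

$$\mathbf E_0\pi(\mathcal B)h=\big(1+\mathcal O(N^{-\varepsilon/2})\big)\mathbf E_0h.\tag{5.3}$$

Indeed, only boundedly many $W_a$ meet this interval. The product of the remaining factors is independent of $h$ and has mean one.

Let $\omega_j$ be independent marks, equal to $1$ with probability $1/N$ and to $0$ otherwise. Put

$$\mathcal A=\{a:\ \omega_a=1,\ \omega_{a+1}=\dots=\omega_{a+3\ell}=0\}.$$

The gaps of $\mathcal A$ exceed $3\ell$, and $\mathbf P\{0\in\mathcal A\}\ge c/N$. The union of the $W_a$, $a\in\mathcal A$, almost surely splits into finite components. Given $\omega$, sample the components independently, with the densities $\prod(1+H_a)$. Sample all other coordinates independently from $\mu$. Averaging over $\omega$ gives a stationary, pairwise independent sequence with marginal law $\mu$.

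In computations with densities we restrict $\mathcal A$ to $[-L,L]$ and write $\pi$ for the resulting product. Our estimates are uniform in large $L$. They pass to the limit because the finite-dimensional laws converge in total variation as $L\to\infty$.

**Mixing.** We use an elementary fact. If a probability density in two variables is within $\delta\le1$ in $L^1$ of a function of product form, then it is within $6\delta$ of the product of its marginals. This follows by integrating out each variable in turn.

Let $J=(-n,n]$ with $1\le n\le\ell$. Write $\pi=\pi^-\pi^0\pi^+$, according as $W_a$ lies to the left of $J$, meets $J$, or lies to its right. The product $\pi^0$ has boundedly many factors, so $\pi^0=1+\mathcal O(N^{-\varepsilon/2})$. The products $\pi^-$ and $\pi^+$ depend on disjoint sets of marks. Taking $n=1$, we get

$$\beta(3)\le AN^{-\varepsilon/2}.\tag{5.4}$$

Next take $n=\lceil N^\eta\rceil$. By (5.2) and (5.3) we may replace $H_a$ by $D_a$ in $\pi^0$, with a negligible $L^1$-error in $\pi$. Expand $\pi^0$ into polynomially many products of the $\xi_k$. The indices in each product differ by more than $2\ell$.

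A window with $-N<k<0$ contains one half of $J$. By Lemma 5.1 and (5.3), all terms containing such a window become negligible in $L^1$ after $\mathbf E_J$ is applied. No $D_a$ contains both an index $k\le-N$ and an index $k\ge0$. The remaining terms therefore sum to $M^-M^+$, where $M^-$ is obtained from $\prod(1+D_a)$ by keeping only the $\xi_k$ with $k\le-N$, and $M^+$ by keeping only those with $k\ge0$.

The function $\pi^-M^-$ involves only coordinates $j\le0$ and marks $j\le-N/2$. The function $\pi^+M^+$ involves only coordinates $j>0$ and marks $j>-N/2$. Integrating over $J$ and averaging over $\omega$ thus gives a function of product form. Hence

$$\beta(2\lceil N^\eta\rceil+1)\ \text{ is negligible for every }\eta>0.\tag{5.5}$$

Finally, let $n$ be arbitrary. Each of $(-n,0]$ and $(0,n]$ contains a run of $2N$ zero marks with probability at least $1-Ae^{-cn/N}$. When both do, $(X_j)_{j\le-n}$ and $(X_j)_{j>n}$ are conditionally independent given $\omega$. Their conditional laws then depend only on $(\omega_j)_{j\le0}$ and $(\omega_j)_{j>0}$, respectively. So the joint law and the product of the marginals both dominate the same product measure, of mass at least $1-Ae^{-cn/N}$. Therefore

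$$\beta(2n+1)\le Ae^{-cn/N}.\tag{5.6}$$

Given $p$, bound $n^p\beta(n)$ using (5.4) for $3\le n\le N^{\varepsilon/(2p)}$, (5.5) for $N^{\varepsilon/(2p)}<n\le N^2$, and (5.6) for $n>N^2$. This proves $\beta(n)\le K_pn^{-p}$ with $K_p$ independent of $N$.

**The error.** We estimate $\mathbf E\xi_0=\mathbf E_\omega\mathbf E_0\pi\xi_0$. In those factors of $\pi$ for which $W_a$ meets $(0,N]$, replace $H_a$ by $D_a$ and expand. Put $d=\lceil N^{\varepsilon/4}\rceil$.

Consider a term $\xi_0\xi_{k_1}\cdots\xi_{k_r}$, $r\ge0$, in which all $|k_i|>d$. At most one $k_i$ has modulus less than $\ell$. Its window misses one of the intervals $(0,d]$ and $(N-d,N]$. Take that interval as $J$, or either interval if there is no such index. The exceptional factor is constant under $\mathbf E_J$, and Lemma 5.1 applies to the others. By (5.3) the term is negligible.

Every other term contains exactly one $k_i$ with $|k_i|\le d$. Collecting these terms and changing $D_a$ back to $H_a$ in the other factors, we find that, up to a negligible error,

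$$\mathbf E\xi_0=b\sum_{|k|\le d}\mathbf E_\omega\sum_{a\in\mathcal A\cap(k-\ell,k]}\mathbf E_0\,\pi(\mathcal A\setminus\{a\})\,\xi_0\xi_k.$$

Apply (5.3) to the positive and negative parts of $\xi_0\xi_k$. The right side becomes

$$b\,\ell\,\mathbf P\{0\in\mathcal A\}\sum_{|k|\le d}\Big(\mathbf E_0\xi_0\xi_k+\mathcal O\big(N^{-\varepsilon/2}\mathbf E_0\xi_0^2\big)\Big).$$

The statistic is symmetric in its arguments. So under $\mathbf P_0$ the variables $\xi_0$ and $\xi_k$ are conditionally independent and identically distributed, given their common coordinates. Hence $\mathbf E_0\xi_0\xi_k\ge0$. Since $dN^{-\varepsilon/2}\to0$, the term $k=0$ and (5.1) give

$$\mathbf E\xi_0\ge cb\,\mathbf E_0\xi_0^2\ge cN^{-3/4-\varepsilon}.$$

On the other hand, $\mathbf E\chi(\sqrt N(T_\infty-x))$ is negligible by (3.2). Integration by parts shows that it differs from $\mathbf E\xi_0$ by at most $\Delta_N\int|\chi'|$. The theorem follows. ∎

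**Remark 5.2.** Stationarity cannot be dropped. Under the assumptions of Theorem 1.2, consider the single density

$$1+N^{-\varepsilon}\prod_{r=1}^3(1-\mathbf E_{B_r})\xi_0.$$

The coordinates are again pairwise independent with law $\mu$. Define $\beta(n)$ by taking the supremum over the position of the gap. It is $\mathcal O(N^{-\varepsilon})$ for all $n$, negligible for $n\ge N^\eta$ by Lemma 5.1, and zero for $n\ge N$. So it decays faster than any power, uniformly in $N$. But $\mathbf E\xi_0$ differs negligibly from $N^{-\varepsilon}\mathbf E_0\xi_0^2$, and hence $\Delta_N\ge cN^{-1/2-\varepsilon}$.
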